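# Routing a Virtual Private Network Call by Call: The Worst-Case Price of Fixed Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

In the virtual private network (VPN) design problem of Gupta, Kleinberg, Kumar, Rastogi and Yener, each pair of terminals is given one path before any traffic is known. This requirement is motivated by real-time traffic such as voice. A voice call, however, only needs to keep one path while it lasts. We ask how much can be saved by choosing the path of each unit-rate call when it is placed. Calls arrive and end in an adversarial order, and no valid call may be refused, split or moved.

We determine the largest possible saving over all undirected networks. For symmetric traffic bounds it is a factor of 2: we construct networks in which routing call by call costs arbitrarily close to half as much as the best fixed routing, even one that splits its flows. In particular, the factor 2 between tree and fractional solutions proved by Gupta et al. is tight. The largest saving is also 2 for source-limited bounds, and it is $\Theta(\log n)$ on $n$ vertices for general asymmetric bounds. Finally, when each terminal can take part in only one call, we show that single-path routing can cost nearly twice as much as fractional routing, even if calls may be moved.

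## 1 Introduction

Suppose that a group of sites leases bandwidth in a large network in order to carry calls among its members. Each site has a fixed number of lines, but nobody knows who will call whom. The group would like to lease as little as possible while being sure that every call goes through.

Gupta et al. [11] studied the following formulation, based on the model of [4, 7]. The input is an undirected graph $G=(V,E)$ with edge costs $c_e\ge0$, a set $W$ of $k$ terminals, and a *threshold* $b(i)$ for each terminal. We take all thresholds to be integers. Nonnegative demands $d_{ij}$ on unordered pairs of terminals are *valid* if $\sum_j d_{ij}\le b(i)$ for all $i$. We must reserve bandwidth $x_e$ on each edge, at cost $\sum_e c_ex_e$, so that all valid demands can be carried. The variants differ in how they are carried:

- In $SymG$, one path is fixed in advance for each pair. In $SymT$, these paths must also form a tree.
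- In the multipath variant, which we call $SymM$, a unit flow is fixed in advance for each pair.
- In $SymF$, a fractional multicommodity flow is chosen after the demands are known.

It is shown in [11] that $SymT$ can be solved in polynomial time and that $OPT(SymT)\le2\,OPT(SymF)$. Goyal, Olver and Shepherd [10] later proved that $OPT(SymG)=OPT(SymT)$.

A solution to $SymF$ is poorly suited to voice, since it splits calls and may move all of them when a new one arrives. But avoiding this does not require that today's call between $i$ and $j$ take the same path as yesterday's. We therefore consider an intermediate problem.

A *call* is a unit demand between two distinct terminals. Calls arrive and end in any order, subject only to terminal $i$ being in at most $b(i)$ calls at a time. A solution to $SymN$ consists of a reservation $x$ and a deterministic rule that gives each arriving call a path, knowing only the past. The call keeps this path until it ends, and no edge $e$ may ever carry more than $x_e$ calls. In the language of switching theory, the reserved network is *wide-sense nonblocking*.

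In the asymmetric model, calls are ordered pairs, and $i$ originates at most $b_{out}(i)$ calls and receives at most $b_{in}(i)$. This defines $AsymG$, $AsymF$ and $AsymN$. An instance is *source-limited* if every $b_{in}(i)$ is infinite.

It is not clear that the new freedom is worth anything, because an adversary can end the well-routed calls and keep the others. For example, take a triangle of terminals with unit costs and an even threshold $b$. The best tree costs $2b$, while reserving $b/2$ on each edge gives a fractional solution of cost $3b/2$.

Now consider a solution to $SymN$, which we may assume is integral. If $x_{12}\ge b$, it costs at least $2b$, since the edges at terminal 3 need another $b$ units. Otherwise, place $b$ calls between 1 and 2. Keep $b-x_{12}$ of those routed through 3, end the rest, and place $x_{12}$ calls between 1 and 3. The edges at 3 now carry at least $2(b-x_{12})+x_{12}$ units, so the cost is again at least $2b$. Here nothing beats the tree.

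**Our results.** Our main result is that the supremum of $OPT(SymG)/OPT(SymN)$ is exactly 2. The same holds with $SymM$ in the numerator or $SymF$ in the denominator (Theorem 3.4). Thus the optimality of trees [10] fails by the largest possible factor once paths are chosen at call setup, and the constant in Theorem 3.1 of [11] cannot be improved.

Two classical constructions suggest why the factor is hard to gain. Routing through an arbitrary intermediate node, as in [19], doubles the length of the paths. Guaranteeing a free middle switch in a three-stage network doubles the bandwidth [3], and with many outer switches no routing rule avoids this [18]. Either loss would cancel the saving. We need paths that are nearly shortest on links that are nearly full. We get both by alternating long links, which have little slack, with very short links, which have much slack but too small a degree to create shortcuts.

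The other two comparisons of fixed and fractional routing are also attained call by call. The worst-case ratio $OPT(AsymG)/OPT(AsymN)$ is $\Theta(\log n)$ on $n$-vertex graphs, and its supremum is 2 for source-limited instances (Theorems 3.5 and 3.6). In the other direction, $OPT(SymN)/OPT(SymF)$ approaches 2 on suitable random graphs with unit costs and unit thresholds (Theorem 4.1).

These are worst-case results. The networks are very large, and we do not claim that the routing rules are efficient or that $SymN$ can be solved on a given graph.

**Connections to Related Work.** Fingerhut, Suri and Turner [7] studied least-cost nonblocking networks under such traffic bounds. They showed that in the symmetric case the best star is within a factor 2 of any nonblocking network, and that it is optimal when all pairs of nodes are joined at equal cost. Our Lemma 2.1 is their factor-2 bound in the present notation. Fixed multipath routing can beat the best tree by a small factor [10]. We know of no earlier instance in which the ratio of $OPT(SymT)$ to $OPT(SymF)$ approaches 2, or in which $SymN$ beats the tree.

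For asymmetric thresholds, Goyal, Olver and Shepherd [9] showed that the gap between $AsymG$ and $AsymF$ is $\Theta(\log n)$. Theorem 3.5 uses a layered version of their example. Duality arguments showing that oblivious routing loses a factor 2 appear in other settings in [1, 14], and Lemma 2.2 is in the same spirit.

Lemma 3.1 is a capacitated form of the tight-set argument of Feldman, Friedman and Pippenger [6], with a two-range hypothesis like that of Haxell [12]. Resolving an address one digit at a time through expanders also goes back to [6]. That work bounds the size of a switching network up to constant or logarithmic factors, whereas our question is about the leading constant.

## 2 Fixed Solutions

This section bounds the cost of fixed routing from both sides. We treat $c_e$ as a length and write $\mathrm{dist}$ for the resulting distance.

Fixed paths are a special case of both a routing rule and a fixed flow, so $OPT(SymN)$ and $OPT(SymM)$ are at most $OPT(SymG)$. If all thresholds are even, the polytope of valid demands has integral vertices, by the half-integrality of fractional $b$-matchings. Averaging the routings of these vertices then gives $OPT(SymF)\le OPT(SymN)$. In the asymmetric case the polytope is integral for all integer thresholds, so $OPT(AsymF)\le OPT(AsymN)$.

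**Lemma 2.1** *For every instance, $OPT(SymT)\le2\,OPT(SymN)$.*

**Proof:** Let $B=\sum_i b(i)$, and give terminal $i$ a set of $b(i)$ lines. Pair the lines uniformly at random, leaving one out if $B$ is odd, and place a call for each pair at distinct terminals. Any two lines are paired with probability at least $1/B$. The reservation pays for the total length of the calls, so

$$OPT(SymN)\ \ge\ \frac1{2B}\sum_{i,j\in W}b(i)b(j)\,\mathrm{dist}(i,j)\ \ge\ \frac12\min_{i\in W}\sum_{j\in W}b(j)\,\mathrm{dist}(i,j).$$

The last sum is the cost of a feasible solution on the shortest-path tree from $i$, in which each $j$ reserves $b(j)$ units along its path to $i$. ∎

Fixed routing can do little better than such a tree if every vertex is far from most terminals.

**Lemma 2.2** *Suppose that all thresholds equal $b$, that $D>0$, and that every vertex has at most $\delta k$ terminals at distance less than $D$. Then $OPT(SymM)\ge(1-3\delta)kbD$.*

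**Proof:** Let $f_{ij}(e)$ be the amount of the unit $i$-$j$ flow on $e$. The reservation $x_e$ is at least the maximum of $\sum d_{ij}f_{ij}(e)$ over valid demands. By LP duality, there are $y_i(e)\ge0$ with

$$y_i(e)+y_j(e)\ge f_{ij}(e)\quad(i\ne j),\qquad b\sum_i y_i(e)\le x_e.$$

Hence the cost is at least $bY$, where $Y=\sum_i\sum_e c_ey_i(e)$.

Let $E_j$ be the set of edges with an endpoint at distance less than $D$ from terminal $j$. Each edge lies in at most $2\delta k$ of these sets. If $\mathrm{dist}(i,j)\ge D$, every path from $j$ to $i$ starts with edges of $E_j$ of total length at least $D$, and so

$$\sum_{e\in E_j}c_e\bigl(y_i(e)+y_j(e)\bigr)\ge D.$$

Sum this over the at least $(1-\delta)k^2$ such ordered pairs. The terms $y_j$ contribute at most $kY$, and the terms $y_i$ at most $2\delta kY$. Thus $Y\ge\frac{1-\delta}{1+2\delta}kD\ge(1-3\delta)kD$. ∎

## 3 Nonblocking Solutions

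We first build two kinds of bipartite stage, and then assemble them into networks.

### 3.1 Routing through one stage

Consider a bipartite multigraph with left side $L$, right side $R$ and integer edge capacities $u$. Fix positive integers $\beta$ and $\kappa$. For a vector $z$ on the edges, let $z(v)$ be its sum over the edges at $v$, let $z(A,w)$ be its sum over the edges between $A\subseteq L$ and $w\in R$, and let $|z|$ be its total.

An *assignment* is an integer vector $0\le z\le u$ with $z(v)\le\beta$ on $L$ and $z(w)\le\kappa$ on $R$. Define

$$\Phi(A)=\sum_{w\in R}\min\{\kappa,\ u(A,w)\}.$$

**Lemma 3.1** *Let $m$ and $M$ be positive integers. Suppose that $\Phi(A)\ge\beta|A|$ when $|A|\le m$, and that $\Phi(A)\ge\beta|A|+M$ when $m<|A|\le2m$. Then there is a set of assignments, called* safe, *such that:*

*(a) The zero assignment is safe, and so is every assignment dominated by a safe one.*

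*(b) If $z$ is safe, $|z|<M$ and $v\in L$ has $z(v)<\beta$, then adding one unit on some edge at $v$ gives a safe assignment.*

**Proof:** Define the surplus of $A\subseteq L$ by either of the equal expressions

$$s_z(A)=\sum_{w\in R}\min\{\kappa-z(w),\ (u-z)(A,w)\}-\sum_{v\in A}(\beta-z(v)),\tag{3.1}$$

$$s_z(A)=\sum_{w\in R}\min\{\kappa-z(L\setminus A,w),\ u(A,w)\}-\beta|A|.\tag{3.2}$$

Call $z$ safe if $s_z(A)\ge0$ whenever $|A|\le2m$. Part (a) follows from (3.2).

For (b), call $A$ *tight* if $|A|\le2m$ and $s_z(A)=0$. The empty set is tight. By (3.2), $s_z(A)\ge\Phi(A)-\beta|A|-|z|$, so a tight set has at most $m$ elements. By (3.1), $s_z$ is submodular. The union of two tight sets has at most $2m$ elements, and is therefore tight.

Let $A^*$ be the union of all tight sets that avoid $v$. It is tight, so $|A^*|\le m$ and $s_z(A^*\cup\{v\})\ge0=s_z(A^*)$. Since $z(v)<\beta$, adding $v$ to $A^*$ must increase one of the minima in (3.1). Hence there is an edge $e=vw$ with

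$$z_e<u_e\qquad\text{and}\qquad(u-z)(A^*,w)<\kappa-z(w).$$

Adding a unit on $e$ gives an assignment. By (3.2), sets containing $v$ keep their surplus. By (3.1), any other set loses at most one unit, and a subset of $A^*$ loses nothing. All surpluses are integers, so the new assignment is safe. ∎

In the next two lemmas, *jobs* arrive at left vertices and later depart, in any order. Each job must be given an incident edge on arrival, and keeps that edge until it departs.

The first stage, which we call a *leveller*, turns a roughly even load into an almost exactly even one. Its degree is constant, but we place no limit on the load of an edge.

**Lemma 3.2** *For all $K\ge1$ and $0<\epsilon<1$ there is an integer $g$ such that, for all large $n$, some $g$-regular bipartite multigraph with $n$ vertices per side has the following property. Let $\beta\le K\kappa$. If there are never more than $\beta$ jobs at a left vertex, nor more than $(1-\epsilon)\kappa n$ jobs in all, then the jobs can be assigned so that no right vertex ever has more than $\kappa$.*

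**Proof:** Let $\lambda^2=\epsilon^2/(8K)$. For a suitable constant $g$ and all large $n$, there is a $g$-regular multigraph on $n$ vertices whose nontrivial eigenvalues have absolute value at most $\lambda g$ [8]. Take its bipartite double cover. By Tanner's inequality [17], every set $A$ of left vertices has

$$|N(A)|\ge\frac{|A|}{\lambda^2+|A|/n}.$$

Give each edge capacity $\kappa$, so that $\Phi(A)=\kappa|N(A)|$. Let $m=\lfloor\epsilon n/(4K)\rfloor$ and $M=\lfloor(1-\epsilon)\kappa n\rfloor$.

If $|A|\le m$, then $|N(A)|\ge K|A|$, so $\Phi(A)\ge\beta|A|$. If $m<|A|\le2m$, then $|N(A)|\ge(1-\epsilon/2)n$ and $\beta|A|\le\epsilon\kappa n/2$, so $\Phi(A)\ge\beta|A|+M$. By Lemma 3.1 we can keep the assignment safe through every arrival and departure. ∎

The second stage, a *spreader*, handles jobs with colors. It can fill almost all of its edges, but it balances each color only up to a constant factor.

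**Lemma 3.3** *Let $0<\epsilon\le1/4$ and $n_R\le n_L\le k$. Let $\Delta,\beta,\kappa,\mu$ be positive integers with*

$$\beta\le(1-2\epsilon)\Delta,\qquad\kappa\ge24\mu/\epsilon^2,\qquad\Delta\le\mu n_R,\qquad\min\{\Delta,\kappa\}\ge\tfrac4\epsilon\log_2(k+1).$$

*There is a bipartite multigraph with sides of sizes $n_L$ and $n_R$, left degrees $\Delta$, right degrees at most $6\Delta n_L/n_R$, and the following property. If there are never more than $\beta$ jobs at a left vertex, nor more than $\mu n_R$ jobs of one color, then the jobs can be assigned so that each edge has at most one job and each right vertex has at most $\kappa$ jobs of each color.*

**Proof:** Choose the right endpoints of all edges independently and uniformly. Let $M=2\mu n_R$ and $m=\lfloor M/(\epsilon\Delta)\rfloor\ge1$. We use the Chernoff bound $\Pr[X\ge t]\le2^{-t}$, valid for binomial $X$ and $t\ge6\,\mathbf E X$.

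Fix $A\subseteq L$ of size $a$, where $1\le a\le2m$, and $Z\subseteq R$ of size at most $\Delta a/\kappa$. Then $|Z|/n_R\le4\mu/(\epsilon\kappa)\le\epsilon/6$. So $A$ sends at least $\epsilon\Delta a$ edges to $Z$ with probability at most $2^{-\epsilon\Delta a}$. For each $a$, the number of such pairs $(A,Z)$ is at most

$$(k+1)^{a+\Delta a/\kappa}\le2^{\epsilon\Delta a/2}.$$

Thus some pair fails with probability at most $\sum_{a\ge1}(k+1)^{-2a}\le1/3$. Some right degree is too large with probability at most $k2^{-6\Delta}\le1/3$. Fix a graph for which neither happens, and give each edge capacity 1.

For $A$ of size $a\le2m$, at most $\Delta a/\kappa$ right vertices receive more than $\kappa$ edges from $A$. Taking these as $Z$ shows that

$$\Phi(A)\ge(1-\epsilon)\Delta a\ge\beta a+\epsilon\Delta a.$$

The last term exceeds $M$ when $a>m$, so Lemma 3.1 applies.

We keep the jobs of each color, considered on their own, in a safe assignment. Suppose that a job arrives at $v$, which already has $t$ jobs of the same color, and hence at most $\beta-t-1$ of other colors. Apply part (b) of Lemma 3.1 at $v$, $\beta-t$ times in succession, to the assignment of this color. This is allowed because $\mu n_R+\beta\le M$.

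We obtain $\beta-t$ distinct edges at $v$ that carry no job of this color. At least one of them carries no job at all. Give that edge to the new job and discard the others. The result is safe by part (a). ∎

### 3.2 The Symmetric Case: $SymN$

**Theorem 3.4** *For every integer $h\ge4$ and every $\delta>0$, there is an instance with $k$ terminals, all with the same even threshold $b$, in which*

$$OPT(SymF)\le OPT(SymN)\le\frac{h+18}2\,kb\qquad\text{and}\qquad OPT(SymM)\ge(1-3\delta)\,h\,kb.$$

*Consequently, the ratio of the optimum of $SymT$, $SymG$ or $SymM$ to the optimum of $SymN$ or $SymF$ has supremum exactly 2.*

**Proof:** Each call is given an address of $h$ digits, and crosses one long edge per digit. A spreader roughly balances the calls according to their next digit. A leveller then improves this balance enough for the next spreader to run almost full.

**Parameters:** Let $\epsilon=1/h$ and $K=36h^2$. Let $g$ be the degree given by Lemma 3.2 for $K$ and $\epsilon$, and let $\eta=1/(hKg)$. These depend only on $h$. Let $Q$ be a sufficiently large integer, and set

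$$k=Q^h,\qquad\gamma=h\lceil\ln^2Q\rceil,\qquad b=2\gamma Q,$$

$$\gamma_1=(1+2\epsilon)\gamma,\qquad\gamma_2=(1+4\epsilon)\gamma,\qquad\gamma_3=(1+12\epsilon)\gamma.$$

These are all integers. Since $\epsilon\le1/4$,

$$\gamma\le(1-\epsilon)\gamma_1,\qquad\gamma_1\le(1-\epsilon)\gamma_2,\qquad\gamma_2\le(1-2\epsilon)\gamma_3,\qquad K\gamma\ge24\gamma_1/\epsilon^2.\tag{3.3}$$

**The graph:** The vertex set consists of the terminals $W$ and layers $X_0,Y_0,\ldots,X_{h-1},Y_{h-1},X_h$, each a separate copy of $[Q]^h$. For a string $p\in[Q]^t$, let $X_t^p$ and $Y_t^p$ be the sets of $Q^{h-t}$ vertices of $X_t$ and $Y_t$ that begin with $p$. The edges are as follows, with the left side of each stage named first.

1. A spreader joins $W$ to $X_0$, with $\Delta=2b$ and $\beta=b$.
2. For $t<h$ and $p\in[Q]^t$, a leveller joins $X_t^p$ to $Y_t^p$.
3. For $t<h-1$, $p\in[Q]^t$ and $a\in[Q]$, a spreader joins $Y_t^p$ to $X_{t+1}^{pa}$, with $\Delta=\gamma_3$ and $\beta=\gamma_2$. For $t=h-1$, each vertex of $Y_t^p$ is instead joined to the single vertex of $X_h^{pa}$ by $\gamma_3$ parallel edges.
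4. A leveller joins $W$ to $X_h$.

Every spreader has $\mu=\gamma_1$ and $\kappa=K\gamma$. The hypotheses of Lemma 3.3 hold for large $Q$. This follows from (3.3), from $2b\le\gamma_1k$ and $\gamma_3\le\gamma_1Q$, and from $\gamma/\log k\to\infty$. Every leveller has at least $Q$ vertices per side, so Lemma 3.2 also applies.

The edges in (1) and (3) are *long*: each has cost 1 and reservation 1. The edges in (2) and (4) are *short*: each has cost $\eta$ and reservation $K\gamma Q$. Parallel edges may be merged by adding their reservations.

**Choosing an address:** When a call arrives, name its ends $i$ and $j$ in either order. Treat it as a job at $j$ in the leveller (4), with $\beta=b$ and $\kappa=\gamma_1Q$. Lemma 3.2 applies because there are never more than $kb/2=\gamma Qk\le(1-\epsilon)\gamma_1Qk$ calls.

The job receives an edge from $j$ to a vertex $a_1\cdots a_h$ of $X_h$, which is the *address* of the call. At most $\gamma_1Q$ calls share an address. So at all times,

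$$\text{at most }\gamma_1Q^{h-t+1}\text{ calls have addresses with a given prefix of length }t.\tag{3.4}$$

**Routing to the address:** We now lead the call from $i$ through the layers. For each $t<h$ we maintain the following invariant: the call enters $X_t$ in the set $X_t^{a_1\cdots a_t}$, and each vertex of $X_t$ carries at most $K\gamma$ calls with any given value of $a_{t+1}$.

First treat the call as a job at $i$, of color $a_1$, in the spreader (1). There are at most $b$ jobs at $i$, and by (3.4) at most $\gamma_1k$ jobs of each color. Lemma 3.3 gives a free edge into $X_0$ and the invariant for $t=0$.

Suppose that the call has reached $X_t^p$, where $p=a_1\cdots a_t$. On the leveller from $X_t^p$ to $Y_t^p$, run a separate copy of the rule of Lemma 3.2 for each value of $a_{t+1}$, with $\beta=K\gamma$ and $\kappa=\gamma_2$. The invariant gives the required bound at each left vertex. By (3.4) and (3.3), each copy has at most

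$$\gamma_1Q^{h-t}\le(1-\epsilon)\gamma_2Q^{h-t}$$

jobs. Hence each vertex of $Y_t^p$ carries at most $\gamma_2$ calls with any given value of $a_{t+1}$.

If $t<h-1$, this is the bound needed at the left vertices of the spreader from $Y_t^p$ to $X_{t+1}^{pa_{t+1}}$. Give the call color $a_{t+2}$ in that spreader. By (3.4), each color has at most $\gamma_1Q^{h-t-1}=\mu n_R$ jobs. Lemma 3.3 gives a free edge and the invariant for $t+1$.

If $t=h-1$, then one of the $\gamma_3\ge\gamma_2$ parallel edges to the address is free. From there the call reaches $j$ on the edge already chosen for it.

When a call ends, its jobs depart from all stages. No long edge ever carries two calls. A short edge carries at most the number of jobs at its left endpoint, which is at most $K\gamma Q$. So we have a solution to $SymN$.

**The cost:** The long edges cost $2bk+hkQ\gamma_3=(h+16)\gamma Qk$. There are $(h+1)kg$ short edges, and they cost

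$$(h+1)kg\cdot\eta\cdot K\gamma Q\le2\gamma Qk.$$

The total is at most $(h+18)\gamma Qk=(h+18)kb/2$. Since $b$ is even, this also bounds $OPT(SymF)$.

**Distances:** Each vertex meets $g$ short edges and at most $24\gamma Q$ long edges. A path of length less than $h$, whichever directions it takes through the layers, has at most $h-1$ long edges and fewer than $h/\eta$ short edges. The number of possible patterns of long and short edges therefore depends only on $h$. From a given vertex, at most $g^{h/\eta}(24\gamma Q)^{h-1}$ paths follow each pattern.

As $Q\to\infty$ with $h$ fixed, the total is $O\bigl((Q\ln^2Q)^{h-1}\bigr)=o(k)$. So for large $Q$, Lemma 2.2 applies with $D=h$ and gives the bound on $OPT(SymM)$.

Letting $h\to\infty$ and $\delta\to0$ shows that each of the suprema is at least 2. They are at most 2 by Lemma 2.1 and Theorem 3.1 of [11]. ∎

The theorem can also be read as a statement about capacities. Take our reservation as the capacity of each edge. The network then carries every valid sequence of calls, yet every fixed routing, split or not, overloads some edge by a factor close to 2 under some valid demands.

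Our rule looks ahead, and declines some free edges in order to protect future calls. We leave open whether a tree is optimal among *strictly* nonblocking solutions, in which a call may take any free path from a list fixed in advance for its pair.

### 3.3 The Asymmetric Case: $AsymN$

**Theorem 3.5** *On graphs with at most $n$ vertices, the worst-case ratio $OPT(AsymG)/OPT(AsymN)$ is $\Theta(\log n)$.*

**Proof:** The upper bound follows from the known inequality $OPT(AsymG)\le O(\log n)\,OPT(AsymF)$; see [9].

For the lower bound, let $q$ be large and even, and choose $b=2^J$ with $\log_2q\le b<2\log_2q$. Take layers $Z_0,\ldots,Z_J$ of $q$ vertices each. Join consecutive layers by levellers with $K=2$, $\epsilon=1/2$ and unit costs, and let $g$ be their degree. Join a root $\rho$ to every vertex of $Z_J$ by an edge of cost $b$. Set $b_{out}(\rho)=q/2$ and $b_{in}(v)=b$ for $v\in Z_0$, with all other thresholds zero.

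Build the path of each call starting from its receiver. Between $Z_t$ and $Z_{t+1}$, use Lemma 3.2 with $\beta=b/2^t$ and $\kappa=b/2^{t+1}$. This is allowed because there are at most $q/2\le\kappa q/2$ calls. It suffices to reserve $b/2^t$ on each edge of this stage and 1 on each edge at $\rho$. Hence $OPT(AsymN)\le(2g+1)qb$.

With fixed paths, an edge used by $n_e$ receivers needs bandwidth $\min\{bn_e,q/2\}$. Call it *heavy* if $bn_e\ge q/2$. If at least $\sqrt q$ edges are heavy, the cost is at least $q^{3/2}/2$.

Otherwise, let $r=\lfloor\frac14\log_{2g}q\rfloor\le b$. In $G-\rho$, only $o(q)$ receivers are within distance $r$ of an endpoint of a heavy edge. Starting from any other receiver, its path covers length at least $r$ before it meets a heavy edge or ends at $\rho$. The edges that are not heavy therefore cost at least $(q-o(q))br$.

In both cases the cost is $\Omega(qb\log q)$, and the graph has $O(q\log\log q)$ vertices. ∎

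**Theorem 3.6** *Over source-limited instances, the supremum of $OPT(AsymG)/OPT(AsymN)$ is 2.*

**Proof:** Theorem 3.5 of [11] gives $OPT(AsymG)\le2\,OPT(AsymF)$ for these instances, and hence the upper bound.

For the lower bound, take the complete graph on $k$ terminals with unit costs and $b_{out}=b$, where $k$ is a large multiple of 8. By the proof of Theorem 3.4 of [11], $OPT(AsymG)$ is the sum of the thresholds $b_{out}$ times the cost of a minimum Steiner tree. Here this is $kb(k-1)$.

Reserve $b+1$ on every edge. Route a call from $i$ to $j$ through any third terminal $w$ that is relaying fewer than $k/8$ calls and for which neither $iw$ nor $wj$ is full.

To see that such a $w$ exists, count the load on the edges at $i$ or $j$. Calls that end at $i$ or $j$ contribute at most $kb$, calls that start there at most $2b$, and calls relayed there at most $k/2$. So at most $k-\frac k{2b+2}+2$ of these edges are full. At most $8b$ terminals have reached their relay limit. For large $k$, this leaves a choice of $w$.

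The cost is $(b+1)k(k-1)/2$, so the ratio is at least $2b/(b+1)$, which tends to 2. ∎

We do not know whether $OPT(AsymN)=O(OPT(AsymF))$ for general thresholds.

## 4 Unsplittable and Fractional Solutions

In Theorem 3.4, the whole factor 2 between trees and fractional solutions is the price of fixing paths. We now show that it can instead be the price of not splitting calls. The instances are ordinary random graphs.

**Theorem 4.1** *Fix an integer $h\ge2$, and let $Q\to\infty$ through even integers. Let $k=Q^h$ and $p=1-(1-Q/k)^{2h+4}$. In the random graph $G(k,p)$, let all edges have cost 1 and let every vertex be a terminal of threshold 1. With probability tending to 1:*

*(a) $OPT(SymF)\le(h+11)k/2$.*

*(b) Every reservation that can carry each perfect matching with one path per pair costs at least $(1-o(1))hk$. In particular, $OPT(SymN)\ge(1-o(1))hk$.*

**Proof:** Implied constants may depend on $h$. Let $\ell=h+2$. For each $t\in[\ell]$ and $v,w\in[k]$, independently create an *arc* $(t,v,w)$ with probability $Q/k$. Join two distinct vertices if some arc connects them. The resulting graph $G$ is distributed as $G(k,p)$.

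Put $\bar d=pk=(2\ell+o(1))Q$. The following standard facts hold with probability tending to 1:

- There are $(1+o(1))\ell kQ$ arcs, and all degrees are $(1+o(1))\bar d$.
- The diameter is at most $h+1$ [2].
- The adjacency matrix differs from the all-$p$ matrix by $O(\sqrt Q)$ in operator norm [5, 15].

**Routing most of one permutation:** For a permutation $\pi$ of $[k]$, a *route* is a sequence $v_0,\ldots,v_\ell$ with $v_\ell=\pi(v_0)$ and with all arcs $(t,v_{t-1},v_t)$ present. Let $F_\pi$ be the largest total weight that can be put on routes, with at most 1 starting at each vertex and at most $1/Q$ using each arc.

Let $Z$ be either the number of routes with a given start, or the number through a given arc, conditioned on that arc being present. After identifying $v_\ell$ with $v_0$ by means of $\pi$, the variable $Z$ counts chains of $r$ arcs between two fixed ends, with $r-1$ free positions. In the first case $r=\ell$ and $\mathbf EZ=Q^2$. In the second, $r=\ell-1$ and $\mathbf EZ=Q$.

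Two random ways of filling the free positions agree exactly on a given set $S$ with probability at most $k^{-|S|}$. Unless they agree everywhere, they then share at most $|S|$ arcs. Hence

$$\frac{\mathbf EZ^2}{(\mathbf EZ)^2}\le\sum_Sk^{-|S|}\Bigl(\frac kQ\Bigr)^{|S|}+\frac1{\mathbf EZ}=1+O(1/Q).$$

Give every route weight $1/Q^2$, so that the expected total weight is $k$. By the variance bound, the expected excess over the limit is $O(Q^{-1/2})$ at each start and $O(Q^{-3/2})$ on each present arc. Removing all excess gives $\mathbf EF_\pi\ge k-O(k/\sqrt Q)$.

**All permutations:** Adding or removing one arc changes $F_\pi$ by at most $1/Q$. The martingale that exposes the arcs one at a time thus has differences at most $c=1/Q$. Its conditional variances sum to at most

$$\sigma^2=\ell k^2\cdot\frac Qk\cdot\frac1{Q^2}=\frac{\ell k}Q.$$

Freedman's inequality [13] gives $\Pr[F_\pi\le\mathbf EF_\pi-s]\le\exp\bigl(-s^2/(2\sigma^2+2cs)\bigr)$. For $s=kQ^{-1/4}$, this is $\exp(-\Omega(k\sqrt Q))=o(1/k!)$. So with probability tending to 1, there is an integer $m=o(k)$ such that $F_\pi\ge k-m$ for every $\pi$.

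**The remaining demand:** Reserve $1/Q$ for each arc, at cost at most $(\ell+o(1))k$. For any permutation, this leaves at most 1 unit unrouted per vertex, and at most $m$ units in all. We send this remainder through a fixed vertex $\rho$.

To collect it at $\rho$, reserve $2/\bar d$ for each direction of each edge, and $1/h$ along a shortest path from each vertex to $\rho$. This costs at most $4k$. It suffices to show that the remainder can be moved along one edge so that each vertex receives at most $1/h$.

By convexity, we may assume that the remainder is one unit on each of at most $m$ vertices. By the max-flow min-cut theorem, we then need

$$|U|/h+(2/\bar d)\,e(A,V\setminus U)\ge|A|\qquad\text{for all }A,U\subseteq V\text{ with }|A|\le m,$$

where $e(\cdot,\cdot)$ counts ordered adjacent pairs. This is clear if $|U|\ge h|A|$. Otherwise, the norm bound gives

$$e(A,U)\le p|A||U|+O\bigl(\sqrt{Q|A||U|}\bigr)=o(\bar d)\,|A|,$$

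and the inequality follows from the bound on the degrees. A second copy of this reservation delivers the remainder from $\rho$ to its destinations.

Thus a reservation of cost at most $(h+11)k$ carries every permutation. Valid demands form a symmetric doubly substochastic matrix, which is dominated by a convex combination of permutation matrices [16]. We only need to send $d_{ij}/2$ in each direction, so half of this reservation suffices. This proves (a).

**Unsplit calls:** Take a reservation as in (b), and assume that it costs at most $hk$, since otherwise we are done. Calls can only use the subgraph $G'$ of edges with $x_e\ge1$, which has at most $hk$ edges. Let $V_a$ be the set of vertices whose degree in $G'$ lies in $[2^a,2^{a+1})$, so that $|V_a|\le2hk/2^a$.

Consider the $V_a\times V_{a'}$ block of the adjacency matrix of $G'$, and put $\tau=2^{(a+a')/2}$. Its norm is at most $2\tau$, by its row and column sums. Its norm is also at most that of the same block for $G$, which is at most

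$$p\sqrt{|V_a||V_{a'}|}+O(\sqrt Q)=O(Q/\tau+\sqrt Q).$$

One of these two bounds is $O(\sqrt Q)$. Summing over the blocks, the adjacency matrix of $G'$ has norm $O(\sqrt Q\log^2k)$. The number of walks in $G'$ with at most $2h-1$ edges is therefore

$$O\bigl(kQ^{h-1/2}\log^{4h}k\bigr)=o(k^2).$$

So all but $o(k^2)$ pairs are at distance at least $2h$ in $G'$. Averaging over perfect matchings gives one whose paths must have total length at least $(1-o(1))\cdot\frac k2\cdot2h$. The reservation pays for this length, which proves (b). ∎

Part (b) relies on calls being as large as the thresholds. For arbitrarily large thresholds, the triangle of Section 1 shows that $OPT(SymN)/OPT(SymF)$ can be $4/3$. We leave open whether it can approach 2 on instances whose thresholds are scaled up without bound.

## References

[1] D. Amir, T. Wilson, V. Shrivastav, H. Weatherspoon, R. Kleinberg, and R. Agarwal. Optimal oblivious reconfigurable networks. In *Proc. 54th ACM STOC*, 2022.

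[2] B. Bollobás. The diameter of random graphs. *Transactions of the AMS*, 267:41–52, 1981.

[3] C. Clos. A study of non-blocking switching networks. *Bell System Technical Journal*, 32:406–424, 1953.

[4] N. G. Duffield, P. Goyal, A. G. Greenberg, P. P. Mishra, K. K. Ramakrishnan, and J. E. van der Merwe. A flexible model for resource management in virtual private networks. In *Proc. ACM SIGCOMM*, pages 95–108, 1999.

[5] U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures & Algorithms*, 27:251–275, 2005.

[6] P. Feldman, J. Friedman, and N. Pippenger. Wide-sense nonblocking networks. *SIAM Journal on Discrete Mathematics*, 1:158–173, 1988.

[7] J. A. Fingerhut, S. Suri, and J. S. Turner. Designing least-cost nonblocking broadband networks. *Journal of Algorithms*, 24:287–309, 1997.

[8] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 195(910), 2008.

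[9] N. Goyal, N. Olver, and F. B. Shepherd. Dynamic vs. oblivious routing in network design. *Algorithmica*, 61:161–173, 2011. arXiv:1309.4140.

[10] N. Goyal, N. Olver, and F. B. Shepherd. The VPN conjecture is true. *Journal of the ACM*, 60(3), 2013.

[11] A. Gupta, J. Kleinberg, A. Kumar, R. Rastogi, and B. Yener. Provisioning a virtual private network: A network design problem for multicommodity flow. In *Proc. 33rd ACM STOC*, pages 389–398, 2001.

[12] P. E. Haxell. Tree embeddings. *Journal of Graph Theory*, 36:121–130, 2001.

[13] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3:100–118, 1975.

[14] I. Keslassy, C.-S. Chang, N. McKeown, and D.-S. Lee. Optimal load-balancing. In *Proc. IEEE INFOCOM*, 2005.

[15] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 43:215–237, 2015.

[16] L. Lovász and M. D. Plummer. *Matching Theory*. North-Holland, 1986.

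[17] R. M. Tanner. Explicit concentrators from generalized $N$-gons. *SIAM Journal on Algebraic and Discrete Methods*, 5:287–293, 1984.

[18] K.-H. Tsai, D.-W. Wang, and F. K. Hwang. Lower bounds for wide-sense nonblocking Clos network. *Theoretical Computer Science*, 261:323–328, 2001.

[19] L. G. Valiant and G. J. Brebner. Universal schemes for parallel communication. In *Proc. 13th ACM STOC*, pages 263–277, 1981.
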